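# Almost everywhere selection among kernel and orthogonal series density estimators

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $X_1,\dots,X_n$ be i.i.d. with a bounded density $f$. Consider the estimators $n^{-1}\sum_j k(x,X_j)$, $0\le x\le 1$, where $k$ ranges over polynomially many kernels that are uniformly bounded as operators on $L^2$. We construct a data-driven choice of $k$ with the following property. At almost every $x$ and for all large $n$, its root mean square error is at most $3+o(1)$ times the maximal root mean square error of the best member of the family in a window around $x$, plus an explicit remainder. The window is arbitrary, and $f$ need not be smooth.

For Parzen estimators of bandwidth $1/m$ and the usual series estimators with $m$ terms, the remainder is $o(\sqrt{m/n})$ when $L_n^3\le m\le n/L_n^3$ and the window has radius $L_n^3/m$. Here $L_n=\exp\{(\log\log n)^3\}$.

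For a suitable family of orthogonal projections, no estimator achieves a constant smaller than 3. For histograms, $L_n$ cannot be replaced by a power of $\log n$, whatever the constant.

## 0. INTRODUCTION AND SUMMARY

### 0.1. Introduction

This work concerns the mean square error of a density estimator at individual points. Viollaz (1989) placed kernel and orthogonal series estimators in a single class in order to compare them under this criterion. He found that, for a given summation method, all Jacobi systems have the same asymptotic variance, so that the bias must decide between them. His best number of terms likewise depends on unknown features of $f$. We ask whether the data can make these choices, for an arbitrary family in his class and an arbitrary bounded density.

For integrated errors there are well known answers. Cross-validation is asymptotically optimal in $L^2$ for every bounded density (Stone (1984); see Hall (1987) for series). In $L^1$, Devroye and Lugosi (1996), building on Yatracos (1985), choose a bandwidth that loses at most a factor 3 for every density.

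At a point the situation is different. Woodroofe (1970) finds the best bandwidth when the order of smoothness is known. When it is unknown, the maximal risk at a fixed point must lose a logarithmic factor (Lepski (1990), Brown and Low (1996)). The pointwise rules of Lepski, Mammen and Spokoiny (1997), Goldenshluger and Lepski (2008) and Gach, Nickl and Spokoiny (2013) carry such a factor, and they use an ordering or commutation property of the kernels. Cai and Low (2005) remove the logarithm over Hölder classes by averaging the risk over a shrinking neighborhood.

We keep the risk at the point itself but, as in the convergence theory of orthogonal series, allow an exceptional set of measure zero. The price of selection then becomes the constant 3, and no ordering or commutation is needed.

The method combines two known ideas. The first is to compare two candidates through a functional that norms their difference. It is due to Yatracos (1985) in $L^1$ and to Goldenshluger (2009) in $L^p$. The second is that norms of even order can be estimated well below the pointwise noise level (Lepski, Nemirovski and Spokoiny (1999); see also Kania et al. (2025)). The second idea allows us to apply the first to the unobserved risk functions instead of to the estimates.

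In Section 1 we construct an empirical lower bound for the risk of a kernel. In Section 2 we define the selection rule and prove the main theorem. Section 3 contains the two impossibility theorems. In Section 4 the results are applied to Parzen and orthogonal series estimators.

### 0.2. The Estimators and the Main Theorem

The density $f$ is defined on $\mathbb R$ and estimated on $[0,1]$. We fix a bounded Borel version of it. A *kernel* is a bounded Borel function $k$ on $[0,1]\times\mathbb R$ with $\sup_x\int k(x,t)^2dt<\infty$. Its norm $\|k\|$ is the least constant such that

$$\int\Big(\int_0^1 g(x)k(x,t)\,dx\Big)^2dt\le\|k\|^2\int_0^1g^2\quad\text{for all }g\in L^2[0,1].$$

The estimator, its bias and its root mean square error are

$$f_{n,k}(x)=\frac1n\sum_{j=1}^nk(x,X_j),\qquad b_k=Ef_{n,k}-f,\qquad r_k=\big[E(f_{n,k}-f)^2\big]^{1/2}.$$

**Definition 0.2.1.** *A sequence $(\mathcal K_n)$ of nonempty finite sets of kernels is admissible if $\log|\mathcal K_n|=o(\log^2n)$ and $\max_{k\in\mathcal K_n}\|k\|=o(\log n)$.*

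A *window* of $x$ is an interval $[x-h,x+h]\cap[0,1]$ with $0<h\le1$. For an interval $I\subset[0,1]$ put

$$s_k(I)=\sup_{x\in I}\Big(\frac1n\int k(x,t)^2dt\Big)^{1/2},\qquad \mu_k(I)=\frac1n\sup_{x\in I,\ t}|k(x,t)|,$$

$$\omega_k(I)=\frac{s_k(I)}{\log n}+L_n\Big(\mu_k(I)+\frac1{\sqrt{n|I|}}\Big),\qquad L_n=\exp\{(\log\log n)^3\}.\qquad[0.1]$$

These quantities do not depend on $f$. Estimators $\hat f_n$ are jointly measurable in $x$ and the sample, and we write $R_n(x)=[E(\hat f_n(x)-f(x))^2]^{1/2}$.

**Theorem 0.2.1.** *Let $(\mathcal K_n)$ be admissible. There are estimators $\hat f_n$ and numbers $\epsilon_n\to0$ with the following property. For every bounded density $f$ and almost every $x\in[0,1]$ there is $n(f,x)$ such that*

$$R_n(x)\le(1+\epsilon_n)\Big(\sup_Ir_k+2\sup_I|b_{k'}|\Big)+7\omega_k(I)+7\omega_{k'}(I)\qquad[0.2]$$

*for all $n\ge n(f,x)$, all $k,k'\in\mathcal K_n$ and all windows $I$ of $x$. In particular,*

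$$R_n(x)\le\inf_{k,I}\Big\{3(1+\epsilon_n)\sup_Ir_k+14\,\omega_k(I)\Big\}.\qquad[0.3]$$

The estimator selects a kernel using a vanishing fraction of the sample. It applies this kernel to fresh observations and truncates the result to $[0,\log n]$.

## 1. AN EMPIRICAL LOWER BOUND FOR THE RISK

### 1.1. Notation

Write $\lambda=\log n$, $L=L_n$ and $\epsilon=(\log\lambda)^{-1/3}$. Let $p$ be the least even integer not smaller than $(\log\lambda)^{3/2}$. Both $(1+\epsilon)^p$ and $L^{1/(2p)}$ grow faster than every power of $\lambda$.

Until the end of Paragraph 2.2, $n$ exceeds an absolute constant, and the density and the family $\mathcal K$ satisfy

$$f\le\lambda,\qquad|\mathcal K|\le e^{\lambda^2},\qquad\|k\|\le\lambda\ \text{ for }k\in\mathcal K.\qquad[1.1]$$

All asymptotic statements are uniform under [1.1]. Put

$$\sigma_k(x)^2=\frac1n\int k(x,t)^2f(t)\,dt,\qquad q_k=(b_k^2+\sigma_k^2)^{1/2}.$$

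Since $q_k^2=r_k^2+(Ef_{n,k})^2/n$,

$$r_k\le q_k\le r_k+(\lambda+r_k)/\sqrt n.\qquad[1.2]$$

A *cell* is a half-open dyadic subinterval $Q$ of $[0,1)$ with $|Q|\ge1/n$. On a given cell, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to normalized Lebesgue measure, and

$$u=u(Q)=\lambda^5/\sqrt{n|Q|}.$$

We measure the size of the risk on $Q$ by

$$\Theta(k,Q)=\inf\big\{\|q_k1_A\|_p:\ A\subset Q,\ \|q_k1_{Q\setminus A}\|_2\le19u\big\}.$$

**Lemma 1.1.1.** *With $\Theta=\Theta(k,Q)$,*

$$\big\|(q_k-(1+\epsilon)\Theta)_+\big\|_2\le19u+\lambda^{-4}\Theta.$$

**Proof.** Let $\theta>\Theta$, and choose $A$ as in the definition with $\|q_k1_A\|_p\le\theta$. On $A$ use $(y-t)_+^2\le y^pt^{2-p}$ with $t=(1+\epsilon)\theta$. This gives $\|(q_k-t)_+\|_2\le19u+(1+\epsilon)^{1-p/2}\theta$. Now let $\theta\downarrow\Theta$. ∎

### 1.2. The Statistic

A *batch* consists of $p+1$ disjoint groups of $\nu=\lceil n/\lambda^5\rceil$ observations, numbered $0,\dots,p$. The *pilot sample* consists of $2\lceil\lambda^3\rceil+1$ disjoint batches. Its size is at most $n/\lambda$.

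A *comparison* is a quadruple $(k,k',Q,T)$ in which $k,k'\in\mathcal K$, $Q$ is a cell, and $T$ is an integer power of 2 satisfying

$$\lambda^8\big[s_k(Q)+s_{k'}(Q)+\mu_k(Q)+\mu_{k'}(Q)\big]+u\le T\le n.\qquad[1.3]$$

Fix a comparison and a batch. Let $D=b_k-b_{k'}$, and let $D_j(x)$ be the average of $(k-k')(x,X_i)$ over group $j$. The $D_j$ are independent and have mean $D$. For bounded $h$ on $Q$ put

$$B(h)=\frac1\nu\sum_{i\in\text{group }p}\Big[\langle h,k(\cdot,X_i)\rangle-\frac{(h1_Q)(X_i)}{|Q|}\Big].$$

Then $EB(h)=\langle h,b_k\rangle$. From [1.1] and [1.3],

$$\max\{\operatorname{Var}B(h),\operatorname{Var}\langle h,D_j\rangle\}\le\frac{4\lambda^3}{\nu|Q|}\|h\|_2^2\le\frac{4u^2}{\lambda^2}\|h\|_2^2,\qquad\operatorname{Var}D_j(x)\le\frac{T^2}{\lambda^{10}}.\qquad[1.4]$$

Group 0 is used to define, on $Q$,

$$A=\{|D_0|\le T\},\qquad g=D_01_{Q\setminus A},\qquad w(x)=\min\Big\{T,\Big(\frac1{n\nu}\sum_{i\in\text{group }0}k(x,X_i)^2\Big)^{1/2}\Big\}.$$

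Next put

$$H=1_A\prod_{j=1}^{p/2-1}(D_{2j-1}D_{2j}+w^2),$$

$$\hat M=\langle H,D_{p-1}D_p+w^2\rangle,\qquad\hat N=B(HD_{p-1})+\langle H,w^2\rangle.$$

Let $\rho=1_A(D^2+w^2)^{1/2}$. Given group 0, the statistics $\hat M$ and $\hat N$ have means

$$M=\|\rho\|_p^p,\qquad N=\langle\rho^{p-2},Db_k+w^2\rangle.$$

Finally, with $\delta=5T(u/T)^{1/(2p)}$ and the convention $0/0=0$, define

$$\Gamma_1=\frac{(B(g)-u\|g\|_2)_+}{\|g\|_1},\qquad\Gamma_2=\frac{(\hat N-\delta^p)_+}{(\hat M_++\delta^p)^{1-1/p}},\qquad\Gamma=\min\{T,\max(\Gamma_1,\Gamma_2)\}.$$

Thus $\Gamma_1$ examines the points where the two estimators visibly disagree, and $\Gamma_2$ examines the remaining points.

**Lemma 1.2.1.** *Let $\zeta=(|D_0-D|-T/4)_+$. With probability $1-o(1)$ the following hold:*

*a) $\|\zeta\|_{2p}\le1/n$;*

*b) $\|w-\sigma_k\|_p\le\lambda^3\mu_k(Q)$;*

*c) $|B(g)-\langle g,b_k\rangle|\le u\|g\|_2$;*

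*d) if $\|b_k1_A\|_{2p}\le3T$, then $|\hat M-M|\le\delta^p$ and $|\hat N-N|\le\delta^p$.*

**Proof.** a) By [1.3], the centered summands of $D_0(x)$, including the factor $1/\nu$, are bounded by $2T\lambda^{-3}$. Bernstein's inequality and [1.4] give $P(\zeta(x)>0)\le2e^{-c\lambda^3}$. Since $\zeta\le2n^2$, we have $E\|\zeta\|_{2p}^{2p}\le2(2n^2)^{2p}e^{-c\lambda^3}$. Markov's inequality gives a).

b) Let $\bar Y$ be the mean of $\nu$ i.i.d. variables with values in $[0,K^2]$. Then

$$P\Big(\big|\sqrt{\bar Y}-\sqrt{E\bar Y}\big|>tK/\sqrt\nu\Big)\le2e^{-t^2}.$$

This follows from the relative entropy bound of Hoeffding (1963), because the relative entropy of Bernoulli laws with means $a,a'$ is at least $(\sqrt a-\sqrt{a'})^2$. Take $K=n\mu_k(Q)$. As $\sigma_k\le T$, we obtain

$$P\big(|w(x)-\sigma_k(x)|>t\lambda^{5/2}\mu_k(Q)\big)\le2e^{-t^2}.$$

Integrating and applying Markov's inequality, b) fails with probability at most $2(p/\lambda)^{p/2}$.

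c) Condition on group 0, and apply Chebyshev's inequality and [1.4].

d) Condition on group 0 and assume a). With $\tau=|D|+T$ we have $\|\tau1_A\|_{2p}\le3T$. Let $c(x,y)$ be the covariance function of $D_1$. By [1.4], $|c|\le T^2$ and, with normalized integrals,

$$\iint c^2=E\langle D_1-D,D_2-D\rangle^2\le u^2T^2.$$

Let $\Pi$ be a product of $j\ge1$ distinct functions among $D_1,\dots,D_p$. For fixed $h$,

$$\operatorname{Var}\langle h,\Pi\rangle=\iint h(x)h(y)\Big[\big(D(x)D(y)+c(x,y)\big)^j-\big(D(x)D(y)\big)^j\Big].$$

The bracket is at most $j|c(x,y)|\,\tau(x)^{j-1}\tau(y)^{j-1}$ in absolute value. By Schwarz's inequality,

$$\operatorname{Var}\langle h,\Pi\rangle\le j\,uT\,\|h\tau^{j-1}\|_2^2.\qquad[1.5]$$

If $\Pi$ does not involve $D_p$, conditioning on $\Pi$ also gives

$$\operatorname{Var}B(h\Pi)\le\operatorname{Var}\langle hb_k,\Pi\rangle+u^2\|h\tau^j\|_2^2.\qquad[1.6]$$

On expanding the products, each of $\hat M$ and $\hat N$ becomes a sum of $2^{p/2}$ terms. The random ones have the form $\langle1_Aw^{p-j},\Pi\rangle$ or $B(1_Aw^{p-1-j}\Pi)$. Every function whose norm then occurs in [1.5] or [1.6] is a product of $p-1$ factors taken from $1_Aw$, $1_A\tau$ and $1_Ab_k$. By Hölder's inequality its $L^2$ norm is at most $(3T)^{p-1}$.

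Since $u\le T$, both standard deviations are therefore at most

$$2^{p/2}(p+1)^{1/2}3^{p-1}T^p(u/T)^{1/2}.$$

This is $o(\delta^p)$ because $3\sqrt2<5$. Chebyshev's inequality completes the proof. ∎

### 1.3. Properties of the Statistic

Let $\hat\Gamma(k,k',Q,T)$ be the median of $\Gamma$ over the batches.

**Proposition 1.3.1.** *There is an event $\Omega$, determined by the pilot sample, with $P(\Omega^c)\le e^{-\lambda^3/3}$, on which every comparison satisfies*

$$\hat\Gamma\le\sup_Qq_k+\lambda^3\mu_k(Q).\qquad[1.7]$$

*Moreover, on $\Omega$, every comparison with $\beta:=\sup_Q|b_{k'}|\le T/8$ satisfies*

$$\hat\Gamma\ge\min\big\{T/8,\ \Theta(k,Q)-2\beta-4\delta-\lambda^3\mu_k(Q)\big\}.\qquad[1.8]$$

**Proof.** We show that a)–d) imply both bounds for the value $\Gamma$ of a single batch. This suffices, because the bounds are nonrandom. Indeed, each batch then satisfies them with probability at least $0.9$, so by Hoeffding's inequality the median fails with probability at most $e^{-\lambda^3/2}$. There are at most $2n^2e^{2\lambda^2}$ comparisons.

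*The upper bound.* We may assume $\sup_Qq_k<T$, so that d) applies. By c), $\Gamma_1\le\sup_Q|b_k|$. On $A$ we have $|Db_k+w^2|\le\rho\,(b_k^2+w^2)^{1/2}$. Hölder's inequality and b) give

$$N\le M^{1-1/p}\Big(\sup_Qq_k+\lambda^3\mu_k(Q)\Big).$$

Since $(\hat N-\delta^p)_+\le N_+$ and $\hat M_++\delta^p\ge M$, the bound for $\Gamma_2$ follows.

*The lower bound.* We may assume $\Gamma<T/8$, so that $\Gamma_1,\Gamma_2\le\Gamma$.

Consider first $Q\setminus A$. By a),

$$\langle g,D\rangle\ge\|g\|_2^2-\tfrac T4\|g\|_1-u\|g\|_2.$$

By c) and $\Gamma_1,\beta\le T/8$,

$$\langle g,D\rangle=\langle g,b_k\rangle-\langle g,b_{k'}\rangle\le\tfrac T4\|g\|_1+2u\|g\|_2.$$

As $T\|g\|_1\le\|g\|_2^2$, it follows that $\|g\|_2\le6u$. Outside $A$ we have $q_k\le|D|+\beta+\sigma_k\le3|g|+\zeta$. Hence

$$\|q_k1_{Q\setminus A}\|_2\le19u.\qquad[1.9]$$

Consider now $A$. By a), $\|b_k1_A\|_{2p}\le\|D1_A\|_{2p}+\beta\le3T$, so d) applies. Since $b_k=D+b_{k'}$,

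$$N=M+\langle\rho^{p-2},Db_{k'}\rangle\ge M-\beta M^{1-1/p}.$$

With $M'=M+2\delta^p$ we get

$$\Gamma_2\ge\frac{N-2\delta^p}{M'^{\,1-1/p}}\ge M'^{\,1/p}-\beta-4\delta\ge\|\rho\|_p-\beta-4\delta.$$

On $A$ we also have $q_k\le\rho+\beta+|w-\sigma_k|$. Therefore

$$\|q_k1_A\|_p\le\Gamma+2\beta+4\delta+\lambda^3\mu_k(Q).$$

By [1.9] the left side is at least $\Theta(k,Q)$. ∎

## 2. LOCAL PROPERTIES OF THE SELECTED ESTIMATOR

### 2.1. The Selection Rule

For $k\in\mathcal K$ and a cell $Q$ define

$$\operatorname{crit}(k,Q)=\omega_k(Q)+\max\hat\Gamma(k,k',Q',T).$$

The maximum runs over all comparisons with first entry $k$ and $Q'\subset Q$. It is zero if there are none.

Let $\hat k_Q$ minimize $\operatorname{crit}(\cdot,Q)$. Let $\hat Q(x)$ minimize $\operatorname{crit}(\hat k_Q,Q)$ over the cells containing $x$. Ties are broken in a fixed order.

**Definition 2.1.1.** *The estimator $\hat f_n(x)$ is the average of $\hat k_{\hat Q(x)}(x,X_i)$ over the observations outside the pilot sample, truncated to $[0,\lambda]$.*

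### 2.2. The Inequality for a Fixed Sample Size

**Theorem 2.2.1.** *Assume [1.1], with $n$ larger than an absolute constant. There is a nonrandom set $S\subset[0,1)$, depending on $f$, $n$ and $\mathcal K$, with $|S|\le\lambda^{-3}$, such that*

$$R_n(x)\le(1+2\epsilon)\Big(\sup_Qr_k+2\sup_Q|b_{k'}|\Big)+3\omega_k(Q)+3\omega_{k'}(Q)\qquad[2.1]$$

*for all $x\notin S$, all cells $Q\ni x$ and all $k,k'\in\mathcal K$.*

**Proof.** We first define $S$. For cells $Q'\subset Q''$ containing $x$, put

$$Z_{Q',Q''}(x)=\frac{\big(q_{\hat k_{Q''}}(x)-(1+\epsilon)\Theta(\hat k_{Q''},Q')\big)_+}{19u(Q')+\lambda^{-4}\Theta(\hat k_{Q''},Q')}.$$

Let $Z(x)^2$ be the sum of the squares of these quantities. By Lemma 1.1.1, each pair of lengths $(|Q'|,|Q''|)$ contributes at most 1 to $\int_0^1Z^2$. Thus $\int_0^1Z^2\le3\lambda^2$ for every pilot sample. The set $S=\{x:EZ(x)^2>\lambda^6\}$ therefore has measure at most $\lambda^{-3}$.

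Fix $x\notin S$, $Q\ni x$, $k$ and $k'$. Put

$$\beta=\sup_Q|b_{k'}|,\qquad V=\sup_Qr_k+2\omega_k(Q),\qquad W=\sup_Qr_k+2\beta+\omega_k(Q)+\omega_{k'}(Q).$$

Note that $V+2\beta\le2W$. Since $R_n(x)\le\lambda$, we may assume $W\le\lambda$.

Write $\hat Q=\hat Q(x)$ and $\hat k=\hat k_{\hat Q}$. On $\Omega$, [1.2] and [1.7] give

$$\operatorname{crit}(\hat k,\hat Q)\le\operatorname{crit}(k,Q)\le V.\qquad[2.2]$$

In particular $\omega_{\hat k}(\hat Q)\le2W$. Let $Q'$ be the smaller of the nested cells $Q$ and $\hat Q$. From [0.1],

$$s_{\hat k}(Q'),\ s_{k'}(Q')\le2\lambda W,\qquad\mu_{\hat k}(Q'),\ \mu_{k'}(Q')\le2W/L,\qquad u(Q')\le2\lambda^5W/L.$$

Choose a power of two $T\in[\lambda^{10}W,2\lambda^{10}W]$. Then $(\hat k,k',Q',T)$ is a comparison, $\beta\le T/8$, and

$$\delta\le10\lambda^{10}WL^{-1/(2p)}\le W/\lambda^2.$$

This comparison enters $\operatorname{crit}(\hat k,\hat Q)$. By [2.2] its statistic is at most $V$, and $V<T/8$. Hence [1.8] gives

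$$\Theta(\hat k,Q')\le V+2\beta+W/\lambda\le3W.$$

By the definition of $Z$, on $\Omega$,

$$q_{\hat k}(x)\le(1+\epsilon)(V+2\beta+W/\lambda)+4\lambda^{-4}WZ(x).$$

Truncation does not increase the error. Given the pilot sample, the mean square error of $\hat f_n(x)$ is thus at most $q_{\hat k}(x)^2/(1-1/\lambda)$, and also at most $\lambda^2$. We use the first bound on $\Omega$ and the second on $\Omega^c$. Since $EZ(x)^2\le\lambda^6$ and $W\ge n^{-1/2}$, Minkowski's inequality gives

$$R_n(x)\le(1+\epsilon)(V+2\beta)+O(W/\lambda).$$

As $1/\lambda=o(\epsilon)$, this proves [2.1]. ∎

### 2.3. Proof of Theorem 0.2.1

Let $n_i=\lfloor e^{\sqrt i}\rfloor$. For $n_i\le n<n_{i+1}$, use the estimator of Definition 2.1.1 built from the first $n_i$ observations and the family $\bigcup_{n_i\le n'<n_{i+1}}\mathcal K_{n'}$.

For large $i$, condition [1.1] holds. The exceptional sets then have measure $O(i^{-3/2})$, so almost every $x$ belongs to only finitely many of them.

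Let $I$ be a window of such an $x$. It contains a dyadic interval $Q\ni x$ with $|Q|\ge|I|/4$, and $\omega_k(Q)\le2\omega_k(I)$ for every $k$. If $|Q|<1/n_i$, the right side of [0.2] exceeds $\log n$ and there is nothing to prove. Otherwise [2.1] applies. Since $n_{i+1}/n_i\to1$, the values of $r_k$ and $\omega_k$ at sample size $n_i$ are at most $1+o(1)$ times their values at $n$. This gives [0.2], and $k'=k$ gives [0.3]. ∎

**Remark 2.3.1.** The set $S$ cannot be removed from Theorem 2.2.1, even at the cost of a power of $\log n$. Take the two-cell histograms with break points $1/2$ and $1/2+n^{-2}$, and the two corresponding step densities equal to $1/2$ on the left cell. The laws of the samples are at total variation distance $O(1/n)$. At a point between the break points, any estimator therefore has $R_n(x)\ge1/2-o(1)$ for one of the two densities. Yet the right side of [2.1] can be made $O(L_n/\sqrt n)$ for both.

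**Remark 2.3.2.** The proof of Theorem 2.2.1 uses only the nesting and the number of the cells. It holds without change for densities on $\mathbb R^d$ and dyadic cubes of $[0,1)^d$.

## 3. LIMITS TO IMPROVEMENT

### 3.1. The Constant

In $L^1$ the factor 3 can be lowered to 2 if the estimator may lie outside the given family (Bousquet, Kane and Moran (2019)). No such gain is possible here.

**Theorem 3.1.1.** *There is an admissible sequence $(\mathcal K_n)$ of sets of orthogonal projection kernels with the following property. For every sequence of estimators there is a density on $[0,1]$, with $1/2\le f\le3/2$, such that*

$$\limsup_{n\to\infty}\frac{R_n(x)}{\min_{k\in\mathcal K_n}\sup_{[0,1]}r_k}\ge3\quad\text{for almost every }x.$$

*For the estimator of Theorem 0.2.1, this upper limit is at most 3 almost everywhere for every such density.*

**Proof.** We describe one stage of a random construction and then repeat it.

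*The kernels.* Let $0<\eta<1/10$ and $v=1/\eta$. Choose $a\le\eta$ with $1/a$ an integer, and an integer $M$, such that

$$e^{4av^2}-1+M^{-1}e^{2v^2}\le\eta^2.\qquad[3.1]$$

For $1\le i\le M$, let $h_i$ equal $1$ on $A=[0,a)$ and $-1$ on $[a,2a)$. On $[2a,1)$ let it be the $i$th Rademacher function of that interval. Let $\psi_i=2h_i$ on $[0,2a)$ and $\psi_i=h_i$ elsewhere. These functions have integral zero. The projection of $h_j$ on $\psi_i$ is $c_{ij}\psi_i$, where

$$c_{ii}=\frac{1+2a}{1+6a},\qquad c_{ij}=\frac{4a}{1+6a}\quad(i\ne j).$$

Take a large integer $N$, and put $n=N^2$ and $b=v\sqrt{N/n}$. Divide $[0,1)$ into $N$ equal intervals $J$. Let $A_J$, $h_{i,J}$, $\psi_{i,J}$ be the affine copies on $J$ of $A$, $h_i$, $\psi_i$. Let $k_i$ be the kernel of the projection on the span of all the $1_J$ and $\psi_{i,J}$. Then

$$|k_i|\le5N,\qquad N\le\int k_i(x,t)^2dt\le5N.\qquad[3.2]$$

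*The perturbation.* Divide each $A_J$ into $n^3$ equal pieces, and each piece into $1/a$ equal parts. Choose one part of each piece uniformly at random. Let $g=2$ on the chosen parts, $g=-2a/(1-a)$ on the other parts, and $g=0$ elsewhere. Then $g$ has integral zero on each piece, and $Eg(t)=0$ for every $t$.

Take uniform signs $e_J$ and uniform indices $\kappa,\kappa_J\in\{1,\dots,M\}$, all choices being independent. Put

$$\varphi=b\sum_Je_J\big(h_{\kappa_J,J}+1_{\{\kappa_J=\kappa\}}\,g1_J\big).$$

Let $f_0$ be a density that is constant on each $J$, and suppose that $f_0$ and $f_0+\varphi$ lie between $1/2$ and $3/2$. The projection $k_\kappa$ reproduces $f_0$ and annihilates each $g1_J$. From the values of $c_{ij}$, its bias under $f_0+\varphi$ is at most $(1+8a)b$ in absolute value. By [3.2] its standard deviation is at most $3\eta b$. Hence

$$\sup r_{k_\kappa}\le(1+11\eta)b.\qquad[3.3]$$

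*The risk of an arbitrary estimator.* Fix $x\in A_J$. The event $F=\{\kappa_J=\kappa,\ g(x)=2\}$ has probability $a/M$, and on it $\varphi(x)=3be_J$. Let $P_\pm$ be the law of the sample given $F$ and $e_J=\pm1$.

With probability $1-O(1/n)$, no piece contains two observations and the piece of $x$ contains none. For such samples the values $g(X_i)$ are independent and centered, so the density of $P_\pm$ is unchanged when $g$ is omitted.

Once $g$ is omitted, $\kappa$ plays no role, and $\kappa_J$ is uniform and independent of the perturbations of the other intervals. Fix these perturbations. The $\chi^2$ divergence from the law with $J$ unperturbed is

$$\frac1{M^2}\sum_{i,j}\Big(1+\frac{b^2}{Nf_0(x)}\int_0^1h_ih_j\Big)^n-1.$$

Since $\int h_ih_j=2a$ for $i\ne j$, this is at most $\eta^2$ by [3.1]. For large $N$, the total variation distance between $P_+$ and $P_-$ is therefore at most $2\eta$.

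Let $\varrho(x)$ be the expectation, under $f_0+\varphi$, of $\min\{|\hat f_n(x)-(f_0+\varphi)(x)|,6b\}^2$. For every real $t$,

$$\min\{|t-3b|,6b\}^2+\min\{|t+3b|,6b\}^2\ge18b^2.$$

Thus $E[\varrho(x)\mid F]\ge9b^2(1-2\eta)$. As $\varrho\le36b^2$, it follows that

$$P\{\varrho(x)\ge9b^2(1-3\eta)\}\ge\frac{a\eta}{4M}\quad\text{for }x\in\bigcup_JA_J.\qquad[3.4]$$

*Repetition.* Choose $\eta_s\to0$, repeating each value so often that $\sum_sa_s^2\eta_s/M_s=\infty$. Choose $N_s\ge M_s$ increasing so quickly that:

- all break points of stage $s$ are multiples of $1/N_{s+1}$;
- $3\sum_sb_s\le1/2$;
- $3\sum_{t>s}b_t\le n_s^{-2}$ for every $s$.

Let $f=1+\sum_s\varphi_s$, with independent stages. Let $\mathcal K_{n_s}$ consist of the kernels of stage $s$. For other $n$, let $\mathcal K_n$ consist of the histogram with $\lceil\sqrt n\rceil$ equal intervals.

The sets $A^{(s)}=\bigcup_JA_J$ are independent under Lebesgue measure and have measures $a_s$. Hence

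$$\sum_s1_{A^{(s)}}(x)\,a_s\eta_s/M_s=\infty\quad\text{for almost every }x.$$

Apply [3.4] conditionally on the earlier stages, with $f_0=1+\sum_{t<s}\varphi_t$. By the conditional Borel–Cantelli lemma, for each such $x$ the event in [3.4] almost surely occurs infinitely often. By Fubini's theorem, some realization has this property at almost every $x$.

The stages after $s$ change the density by at most $n_s^{-2}$, and the law of the sample by at most $1/n_s$ in total variation. They therefore change $\varrho$ by $o(b_s^2)$ and the bound [3.3] by $o(b_s)$. This proves the first assertion.

For the second, [3.2] and its analogue for histograms give $\sup r_k\ge cn^{-1/4}$ and $\omega_k([0,1])=o(n^{-1/4})$ throughout $\mathcal K_n$. Now apply [0.3]. ∎

### 3.2. The Size of the Window

The factor $L_n$ determines how wide the window must be. It is $n^{o(1)}$, but it exceeds every power of $\log n$. This last feature is unavoidable.

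**Theorem 3.2.1.** *Let $\mathcal K_n$ consist of the histograms on $[0,1]$ with $2^j\le n$ equal intervals. Fix $A,C\ge1$, and let $\omega^A_k$ be defined by [0.1] with $(\log n)^A$ in place of $L_n$. For every sequence of estimators there is a density on $[0,1]$, with $1/2\le f\le3/2$, for which*

$$R_n(x)\le C\inf_{k,I}\Big\{\sup_Ir_k+\omega_k^A(I)\Big\}\qquad[3.5]$$

*fails infinitely often at each point of a set of positive measure.*

**Proof.** We use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). Put

$$v=12C,\qquad\gamma=\tfrac12e^{-v^2},\qquad N_s=2^{s^2},\qquad n_s=N_s^2,\qquad a_s=\sqrt{N_s/n_s}.$$

Let $\Lambda_s$ be a power of two of order $s^{4A+4}$, and let $d=\lceil3\log\Lambda_s/\log\log\Lambda_s\rceil$.

*The priors.* Let $P_0$ be uniform on the points $t_i=i\gamma/d$, $0\le i<d$. Let $w_i$ be the values at $v$ of the Lagrange basis polynomials for these points. Then

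$$|w_i|\le\frac{(vd/\gamma)^{d-1}}{i!\,(d-1-i)!}\le(2ev/\gamma)^d.$$

Put $\pi_s=d^{-1}(2ev/\gamma)^{-d}$, so that $\pi_s=s^{-o(1)}$. The measure

$$P_1=P_0+\pi_s\Big(\delta_v-\sum_iw_i\delta_{t_i}\Big)$$

is a probability on $[0,v]$. Its moments of order less than $d$ equal those of $P_0$.

At stage $s$, divide $[0,1)$ into $N_s$ equal intervals $J$, and group them into blocks of $\Lambda_s$ consecutive intervals. Give each block type 0 or 1 by a fair coin. In a block of type $i$, draw coefficients $\theta_J$ from $P_i$. All choices are independent.

Let $h_J$ be $1$ on the left half of $J$ and $-1$ on the right half. Put

$$\varphi_s=a_s\sum_J\theta_Jh_J,\qquad f_s=1+\sum_{s_0\le t\le s}\varphi_t,\qquad f=\lim_sf_s,$$

where $s_0$ is so large that $v\sum_{s\ge s_0}a_s\le1/2$.

*The two types cannot be distinguished.* Fix all coefficients except some of those in one block of stage $s$. The law of the allocation of the $n_s$ observations to the intervals $J$ does not depend on the free coefficients. Given this allocation, the intervals are independent under either prior.

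Let $f^0$ be the density with the free coefficients set to zero, and let $F_J=\int_Jf^0$. On an interval with a free coefficient, the likelihood ratio is $\prod_{X_i\in J}(1+\theta_Jy(X_i))$, where $y=a_sh_J/f^0$. Under the density $f^01_J/F_J$ we have $Ey=0$ and $Ey^2\le2/(n_sF_J)$.

Expand the product in elementary symmetric functions, which are orthogonal. The number $n_J$ of observations in $J$ satisfies $E\binom{n_J}j\le(n_sF_J)^j/j!$. So the mean squared $L^2$ distance between the two mixed likelihood ratios on $J$ is at most $\sum_{j\ge d}(2v^2)^j/j!$.

Summing over $J$, a change from $P_0$ to $P_1$ moves the law of the sample, in total variation, by at most

$$\Lambda_s\Big(\sum_{j\ge d}\frac{(2v^2)^j}{j!}\Big)^{1/2}=\Lambda_s^{-1/2+o(1)}\to0.\qquad[3.6]$$

*Consequences of [3.5].* Suppose that, for every realization, [3.5] holds eventually at almost every $x$. For almost every $x$ and all large $s$, the window $I$ of radius $\Lambda_s/(s^2N_s)$ lies inside the block of $x$. For the histograms with $2N_s$ and $2N_{s-1}$ intervals we have $\omega_k^A(I)=o(a_s)$, and their expectations are $f_s$ and $f_{s-1}$. Hence, eventually,

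$$R_{n_s}(x)\le2Ca_s,\quad\text{and}\quad R_{n_s}(x)\le2C\gamma a_s\ \text{ if the block of }x\text{ has type 0}.\qquad[3.7]$$

By Fubini's theorem there are $x$ and $s_1$ such that the event $G$ that [3.7] holds for all $s\ge s_1$ has probability at least $0.99$.

Let $J$ be the interval of stage $s$ containing $x$, and let $B_s=\{\theta_J=v\}$. This event forces type 1. The $B_s$ are independent, and $\sum P(B_s)=\sum\pi_s/2=\infty$. Bessel's inequality gives

$$\sum_sP(B_s)\,[P(G\mid B_s)-P(G)]^2\le1.$$

So $P(G\mid B_s)\ge0.98$ for infinitely many $s$.

Consider the event $U_s=\{|\hat f_{n_s}(x)-f_{s-1}(x)|\ge va_s/2\}$ for large $s$. For a density in $G\cap B_s$, the error outside $U_s$ is at least $4Ca_s$. By [3.7] and Chebyshev's inequality,

$$P(U_s\mid B_s)\ge0.98\cdot\tfrac34\quad\text{for infinitely many }s.\qquad[3.8]$$

For a density in $G$ whose block at $x$ has type 0, the same argument gives $U_s$ probability at most $\gamma^2/4$. Change its coefficient $\theta_J$ to $v$. The likelihood ratio has second moment at most $e^{2v^2}$, so by Schwarz's inequality $U_s$ now has probability at most $1/4$.

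Average over the densities of type 0, among which $G^c$ has conditional probability at most $0.02$. Then change the prior of the other coefficients of the block to $P_1$, using [3.6]. We obtain $P(U_s\mid B_s)\le0.27+o(1)$, which contradicts [3.8]. ∎

## 4. KERNEL AND ORTHOGONAL SERIES ESTIMATORS

### 4.1. Examples

Call a sequence of kernels $(k_m)$ *regular* if, for some constant $A$,

$$\|k_m\|\le A,\qquad|k_m|\le Am,\qquad\int k_m(x,t)^2dt\le Am.$$

The following sequences are regular.

(1) The Parzen kernels $mK(m(x-t))$, with $K$ bounded, compactly supported and of integral one.

(2) The kernels $\sum_{j<m}\phi_j(x)\phi_j(t)$ of any orthonormal system on $[0,1]$ with $\sum_{j<m}\phi_j^2\le Am$. This includes every uniformly bounded system, in any order.

(3) The Jacobi kernels $\rho(t)\sum_{j<m}p_j(x)p_j(t)$, where the weight $\rho$ has nonnegative exponents and $[0,1]$ lies in the interior of the interval of orthogonality. Indeed, the $p_j$ are uniformly bounded on interior intervals and $\rho|p_j|=O(\sqrt j)$ (Szegő (1939), Theorem 7.32.2). The Christoffel–Darboux formula then gives the bound on $|k_m|$. The other two bounds follow from orthonormality and Bessel's inequality.

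(4) The Cesàro means of any regular sequence.

Fix any countable collection of regular sequences. From the first $n$ of them, keep those with $A\le\sqrt{\log n}$, and let $\mathcal K_n$ consist of their first $n$ terms. For large $n$ this defines an admissible family. Let $\hat f_n$ be the estimator given by Theorem 0.2.1.

### 4.2. Choice of the System and of the Number of Terms

**Theorem 4.2.1.** *For every bounded density and almost every $x$, the following holds for each sequence $(k_m)$ in the collection. Uniformly for $L_n^3\le m\le n/L_n^3$ and for windows $I$ of $x$ of radius at least $L_n^3/m$,*

$$R_n(x)\le(3+o(1))\sup_Ir_{k_m}+o\big(\sqrt{m/n}\big).\qquad[4.1]$$

*The last term may be omitted if $\liminf_mm^{-1}\int k_m(x,t)^2f(t)\,dt>0$.*

**Proof.** In the stated range,

$$\omega_{k_m}(I)\le\sqrt{m/n}\,\Big(\frac{\sqrt A}{\log n}+\frac{A+1}{\sqrt{L_n}}\Big),$$

so [0.3] gives [4.1]. Under the additional condition, [1.2] gives $r_{k_m}(x)\ge c\sqrt{m/n}$ for large $n$. ∎

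For Parzen kernels the additional condition holds at every Lebesgue point where $f(x)>0$. Theorem 4.2.1 is thus a pointwise counterpart of the theorem of Devroye and Lugosi (1996).

When undersmoothing reduces the bias, the factor 3 disappears as well.

**Theorem 4.2.2.** *Let $f$ be bounded and let $U\subset[0,1]$ be an open interval. Suppose that, for some sequence in the collection and some $\beta>0$,*

$$\sup_U|b_{k_m}|\le(B+o(1))m^{-\beta},\qquad\sup_{x\in U}\int k_m(x,t)^2f(t)\,dt\le(V+o(1))m.$$

*Then, for almost every $x\in U$,*

$$\limsup_{n\to\infty}n^{2\beta/(2\beta+1)}R_n(x)^2\le\inf_{t>0}\,(Vt+B^2t^{-2\beta}).$$

**Proof.** Fix $t>0$ and a window $I\subset U$. Apply [0.2] with $k=k_m$, $m=\lceil tn^{1/(2\beta+1)}\rceil$, and $k'=k_{\lceil m\log n\rceil}$. Both remainders and the bias of $k'$ are $o(n^{-\beta/(2\beta+1)})$. ∎

Viollaz (1989, Paragraph 3.5) minimizes a bound of this form for the Legendre estimator with $\beta=2$, using prior knowledge of $f$. By Theorem 4.2.2, any such bound is attained almost everywhere in $U$ without knowledge of $\beta$, $B$, $V$, or the system that achieves it.

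**Remark 4.2.1.** The results have three limitations.

- They are asymptotic, and the sample splitting is not designed for moderate $n$.
- The constant 3 is optimal over all admissible families, but a particular family may allow a smaller one.
- The risk of the competing estimator is taken over a window of many bandwidths. If that risk varies greatly within the window, the known pointwise bounds with a logarithm may be better.

The exact order of the smallest possible $L_n$ remains open.
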